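\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Quarter-Power Law for Stable Temporal Information Processing in Recurrent Networks of Molecular Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single dynamic molecular switch is convergent and has fading memory. This paper determines how strongly such switches can be coupled in a recurrent network before these properties are lost. The answer depends on the ratio $R$ of the fastest to the slowest relaxation rate of the switch. Networks of every size retain both properties when the normalized spectral norm of their weights is at most $R^{-1/4}/30$, whereas common quadratic Lyapunov functions guarantee only order $R^{-1/2}$. The exponent $1/4$ is optimal for the molecular switch model. It is attained by large random networks, and by suitable networks driven by one sinusoid, although constant inputs are safe up to norm one. For $n$ switches the worst-case margin is $\inf_k\max\{R^{-1/(2k)},n^{-(k-1)/(2k)}\}$ up to logarithmic factors, a staircase with infinitely many regimes. For networks with slowest rate $\nu$ and sampling time $T_s$, the margin is asymptotically $(2\nu T_s)^{1/4}$, including the constant.
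\end{abstract}

\section{Main}

Molecular devices that compute through their own kinetics are candidates for low-power processing of time-varying signals. The dynamic molecular switch (DMS) of Wang et al.\ \cite{Wang22} is one such device. Nurdin and Nijhuis \cite{NN25} proved that its one-state model is convergent \cite{Pavlov04} and has fading memory \cite{BC85}, and they proposed it as a building block for layered and recurrent networks. Feedback can destroy both properties, so a designer needs to know how much feedback is safe.

Let the \emph{coupling} $g$ be the spectral norm of the weight matrix multiplied by the sensitivity of a unit. For units with a fixed time constant, $g<1$ is safe in networks of any size \cite{Jaeger01,KES21}. A switch behaves differently because the voltage that sets its steady state also sets its speed. Call the ratio $R$ of its fastest to its slowest relaxation rate the \emph{contrast}. We prove the following.
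\begin{enumerate}
\item[(i)] If $g\le R^{-1/4}/30$, then a network of any size is convergent for every input and has fading memory.
\item[(ii)] The exponent $1/4$ cannot be improved for the DMS. Above a constant multiple of $R^{-1/4}$ in weight norm, almost every large Gaussian network loses convergence under some periodic input.
\item[(iii)] Constant inputs are safe whenever $g<1$. Yet any one nonconstant periodic scalar waveform, played slowly enough and fed through the affine masks suggested in \cite{NN25}, already produces the quarter-power limit.
\item[(iv)] The worst-case margin is determined, up to logarithmic factors, for every combination of network size and contrast. For sampled networks of unrestricted size its asymptotic constant is found exactly.
\end{enumerate}

Earlier guarantees that hold for all inputs are mainly of two kinds. The first uses contraction in a constant quadratic metric \cite{LS98,KES21,RWM21}. For switches this gives a margin of order $R^{-1/2}$. The second bounds absolute row sums of the weights, as in the conditions of Miller and Hardt \cite{MH19} for LSTMs and of Bonassi, Farina and Scattolini \cite{BFS21} for GRUs. For $n$ densely connected switches this gives order $n^{-1/2}$. Both calculations are recalled in Remark~\ref{rem:old}. Mean-field and random-matrix studies locate the onset of chaos in random gated networks \cite{KCS22,FMC26}, but they do not optimize over inputs. Fading memory of a single memristive device is treated in \cite{BCSF26}.

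The exponent has a simple explanation. A switch that is made fast for a moment and then slow samples a value and holds it. About $R$ switches can be written in turn before the first has forgotten its value, which suggests an energy gain of $g^2R$. However, successive writes need different patterns on the wires, and held values cannot supply these. The signal must first pass through a second population of switches whose gains change rapidly. The weights are therefore used twice, and the energy gain is $g^4R$. The main work is to show that no input can do better.

The stability proof adapts the dyadic argument of Rademacher and Menshov \cite{Rad22,Men23} to a feedback loop. The idea that the timing of updates can undo cancellation between weights goes back to Chazan and Miranker \cite{CM69}, who allowed arbitrary communication delays. There are no delays here. A theorem of Kalinin \cite{Kal11} is used to turn adaptively chosen inputs into periodic ones.

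\section{Results}

This section introduces the model and states the results. The proofs are in Section~\ref{sec:methods}.

\textbf{Notation.} $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. Time is written as an argument, and subscripts label switches. Inputs are bounded and piecewise continuous on $\mathbb R$. The letters $c,C$ denote positive constants.

\subsection{Mathematical model of a network of switches}

The on-state probability $P\in[0,1]$ of a switch at voltage $v$ obeys $\dot P=f(P,v)$, where
\begin{equation}\label{eq:f}
f(p,v)=(1-p)k_{01}(v)-p\,k_{10}(v)=K(v)\bigl(P_*(v)-p\bigr).
\end{equation}
Here $K=k_{01}+k_{10}$ is the relaxation rate and $P_*=k_{01}/K$ is the steady state \cite{NN25}.

\begin{definition}
A switch has \emph{type} $(\nu,R,\Lambda)$ if $k_{01}$ and $k_{10}$ are smooth and positive on $\mathbb R$, and
\[
0<\nu\le K\le R\nu,\qquad |k_{01}'|\le\Lambda K,\qquad |k_{10}'|\le\Lambda K .
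\]
\end{definition}

The DMS fits this definition once its voltage is limited to a bounded range; see Corollary~\ref{cor:DMS}. So does the liquid time-constant cell of \cite{Hasani22}, for which, after scaling the state, $k_{01}$ is a sigmoid and $k_{10}$ is constant.

A \emph{network} consists of $n$ copies of a switch, a weight matrix $W\in\mathbb R^{n\times n}$ and an input $u$:
\begin{equation}\label{eq:net}
\dot P_i=f(P_i,v_i),\qquad v=WP+u(t).
\end{equation}
Its \emph{coupling} is $g=\Lambda\|W\|$. The cube $[0,1]^n$ is forward invariant, and all solutions are understood to lie in it.

\begin{definition}[\cite{Pavlov04,BC85}]
The network is \emph{convergent} for the input $u$ if it has exactly one solution $\bar P$ defined on all of $\mathbb R$, and $P(t)\to\bar P(t)$ as $t_0\to-\infty$ for every initial state $P(t_0)$. Let $w:(-\infty,0]\to(0,1]$ tend to zero at $-\infty$. The network has \emph{fading memory} with weight $w$ if it is convergent for every input and $u\mapsto\bar P(0)$ is continuous for the norm $\sup_{t\le0}w(t)\|u(t)\|$.
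\end{definition}

\begin{lemma}\label{lem:diff}
The difference $\xi$ of two solutions of \eqref{eq:net}, with inputs $u$ and $\hat u$, satisfies
\begin{equation}\label{eq:diff}
\dot\xi_i=-K_i(t)\bigl[\xi_i-\theta_i(t)\Lambda(W\xi+u-\hat u)_i\bigr],
\qquad \nu\le K_i\le R\nu,\quad|\theta_i|\le1 .
\end{equation}
\end{lemma}

\begin{remark}\label{rem:old}
Let $u=\hat u$. Then \eqref{eq:diff} gives $\frac{d}{dt}\|\xi\|^2\le\nu(Rg^2-1)\|\xi\|^2$, so $g<R^{-1/2}$ is safe. Since $|\Lambda(W\xi)_i|\le g\sqrt n\,\|\xi\|_\infty$, the maximum norm decays exponentially when $g<n^{-1/2}$.

A common quadratic Lyapunov function for the family \eqref{eq:diff} cannot improve the order $R^{-1/2}$, even for $\Lambda W=\bigl(\begin{smallmatrix}0&g\\g&0\end{smallmatrix}\bigr)$. That family is invariant under exchanging coordinates and changing their signs. Averaging over these symmetries turns any such function into a multiple of $\|\xi\|^2$. The choice $K_1=R\nu$, $K_2=\nu$, $\theta_1=\theta_2=1$ then forces $g\le2\sqrt R/(R+1)$.
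\end{remark}

An \emph{unstable response} is a periodic input together with a solution of the same period that has a Floquet multiplier of modulus greater than one.

\begin{lemma}\label{lem:unst}
A network is not convergent for the input of an unstable response.
\end{lemma}

\subsection{Constant inputs}

The contrast has no effect on the margin for constant inputs.

\begin{theorem}\label{thm:const}
If $g<1$, the network is convergent for every constant input, whatever the values of $n$ and $R$.
\end{theorem}

\subsection{Convergence and fading memory for time-varying inputs}

\begin{theorem}\label{thm:main}
Suppose that $g\le R^{-1/4}/30$. Then, for every $n$, any two solutions with the same input satisfy
\[
\|P(t)-\hat P(t)\|\le2e^{-\nu(t-t_0)/2}\|P(t_0)-\hat P(t_0)\|,\qquad t\ge t_0 .
\]
The network is convergent for every input. It has fading memory with every weight $w$ such that $\int_{-\infty}^0e^{\nu t/2}w(t)^{-1}dt<\infty$.
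\end{theorem}

The converse holds for each individual device and for typical weights. A \emph{Gaussian network of scale $\sigma$} has $N(0,\sigma^2/n)$ weights that are either all independent, or symmetric and otherwise independent. In both cases $\|W\|\to2\sigma$ in probability as $n\to\infty$ \cite[Ch.~5]{BS10}.

\begin{theorem}\label{thm:gauss}
Let $v^0,v^1$ be voltages with $P_*'(v^0)\ne P_*'(v^1)$. There is a constant $C$, depending only on the values of $k_{01},k_{10},k_{01}',k_{10}'$ at these two voltages, with the following property. Let $v^h$ be any voltage and put
\[
\mu=\max\{K(v^h),|k_{01}'(v^h)|,|k_{10}'(v^h)|\}.
\]
If $C\mu^{1/4}\le\sigma\le1/C$, then the Gaussian network of scale $\sigma$ has an unstable response with probability tending to one as $n\to\infty$, uniformly in $\sigma$.
\end{theorem}

The input in this theorem has $n$ separately chosen components. In \cite{NN25} each switch instead receives a displaced and scaled copy of one signal. The next theorem shows that this restriction does not increase the size-independent margin.

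\begin{theorem}\label{thm:scalar}
Suppose that $P_*$ is not constant and that the network with weights $W$ has an unstable response. Let $V$ be any nonconstant continuous function of period one. For every sufficiently large $T$ and every $\delta>0$, there is a network of the same switch, with weight norm at most $\|W\|+\delta$, that has an unstable response with an input of the form
\[
u_i(t)=a_i+b_iV(t/T).
\]
\end{theorem}

To apply these results to the DMS, compose its rates \cite[\S2.1]{NN25} with a voltage limiter. This is a smooth function with slope in $[0,1]$ that equals $v$ for $|v|\le B-1$ and equals $\pm B$ for $\pm v\ge B+1$. Let $R=\max K/\min K$ for the limited switch.

\begin{corollary}\label{cor:DMS}
Fix the physical parameters of a DMS whose steady state is not constant. Then $\log R$ has order $B^2$, and there are constants $c,C$ such that the following hold for all large $B$.
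\begin{enumerate}
\item[(a)] Every network with $\|W\|\le cR^{-1/4}(\log R)^{-1/2}$ is convergent for all inputs and has fading memory.
\item[(b)] For each fixed $\sigma\ge CR^{-1/4}$, the Gaussian network of scale $\sigma$ has an unstable response with probability tending to one.
\item[(c)] Some network with $\|W\|\le CR^{-1/4}$ is not convergent for an input $u_i=a_i+b_i\cos\omega t$.
\end{enumerate}
\end{corollary}

\subsection{Networks of a given size}

Let $g_*(n,R)$ be the supremum of the numbers $g$ with the following property: for every switch of type $(\nu,R,\Lambda)$, every network of size $n$ with coupling at most $g$ is convergent for every input. Rescaling time and voltage shows that $g_*$ does not depend on $\nu$ or $\Lambda$. Define
\[
G(n,R)=\inf_{k=1,2,\dots}\max\bigl\{R^{-1/(2k)},\,n^{-(k-1)/(2k)}\bigr\}.
\]

\begin{theorem}\label{thm:stair}
There are absolute constants $c,C$ such that, for all $n\ge2$ and $R\ge1$,
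\[
c\,\ell^{-4}\,G(n,R)\le g_*(n,R)\le C\,\ell^{1/2}\,G(n,R),\qquad\ell=2+\log_2\min\{n,R\}.
\]
If $n\ge2R$, then $R^{-1/4}/30\le g_*(n,R)\le9R^{-1/4}$.
\end{theorem}

For $R=n^\alpha$ this gives $g_*=n^{-\gamma(\alpha)+o(1)}$, where $\gamma(\alpha)=\max_k\min\{\alpha,k-1\}/(2k)$. The first regimes are as follows.
\[
\begin{array}{|c|c|c|c|c|c|}\hline
\alpha&[0,1]&[1,3/2]&[3/2,2]&[2,8/3]&[8/3,3]\\\hline
\gamma(\alpha)&\alpha/4&1/4&\alpha/6&1/3&\alpha/8\\\hline
\end{array}
\]
The integer $k$ counts the populations in the extremal network, each of which operates on its own time scale. For every $\alpha>0$, the exponent $\gamma(\alpha)$ is strictly smaller than the exponent $\min\{\alpha,1\}/2$ given by Remark~\ref{rem:old}.

\subsection{Discrete-time dynamics: the exact constant}

Now let the voltages $v=WP+u$ be computed every $T_s$ seconds and held in between. Counting time in samples, we obtain
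\begin{equation}\label{eq:sampled}
P_i(t+1)=e^{-K(v_i(t))T_s}P_i(t)+\bigl(1-e^{-K(v_i(t))T_s}\bigr)P_*(v_i(t)).
\end{equation}
The definitions above apply with $\mathbb Z$ in place of $\mathbb R$. Put $\varepsilon=\nu T_s$. Define $\widetilde g_*(\varepsilon)$ in the same way as $g_*$, but allow every size $n$ and every contrast $R$.

\begin{theorem}\label{thm:disc}
For $0<\varepsilon\le1$ we have $\varepsilon^{1/4}/30\le\widetilde g_*(\varepsilon)\le(1-e^{-2\varepsilon})^{1/4}$. Moreover,
\[
\lim_{\varepsilon\to0}\frac{\widetilde g_*(\varepsilon)}{(2\varepsilon)^{1/4}}=1 .
\]
\end{theorem}

\section{Discussion}

The results support the recurrent architectures proposed in \cite{NN25} and give a rule for scaling their weights. The safe coupling does not tend to zero as the network grows, and it decreases only as the fourth root of the contrast. In a sampled network the fastest rate is irrelevant, and the margin is set by the number of samples in the longest relaxation time. Theorems~\ref{thm:const} and~\ref{thm:scalar} also show that tests at constant bias cannot certify a network for temporal processing.

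Theorem~\ref{thm:main} and the lower bounds in Theorems~\ref{thm:stair} and~\ref{thm:disc} use only \eqref{eq:diff} or its discrete analogue. They therefore allow different switches of a common type in one network. They also bound the state Jacobians that occur in backpropagation through time.

The results have some limitations. The model assumes that states can be read and weighted without loading the devices, and Corollary~\ref{cor:DMS} uses the DMS rate formulas over a growing voltage range. The constant $1/30$ has not been optimized, so Theorem~\ref{thm:main} improves on the bound $R^{-1/2}$ only for $R>30^4$. The destabilizing input in Theorem~\ref{thm:gauss} depends on the weights, and the network in Theorem~\ref{thm:scalar} may be very large. We have not determined the sharp constant in continuous time, or the logarithmic factors in Corollary~\ref{cor:DMS} and Theorem~\ref{thm:stair}.

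\section{Methods}\label{sec:methods}

\subsection{Proofs of Lemmas~\ref{lem:diff} and~\ref{lem:unst}}

For $p\in[0,1]$ we have $f_p=-K$ and $|f_v|\le\Lambda K$. Integrate these derivatives along the segment joining the two values of $(P_i,v_i)$. This gives \eqref{eq:diff}, with $K_i$ equal to the average of $K$ over the segment.

The right side of \eqref{eq:sampled} has $p$-derivative $e^{-KT_s}$. Its $v$-derivative is $\int_0^{T_s}e^{-K(T_s-s)}f_v\,ds$, which has modulus at most $\Lambda(1-e^{-KT_s})$. For two sampled solutions with the same input, the same integration gives
\begin{equation}\label{eq:ddiff}
\xi_i(t+1)=d_i(t)\xi_i(t)+(1-d_i(t))\theta_i(t)\Lambda(W\xi(t))_i,
\qquad0\le d_i\le e^{-\varepsilon},\quad|\theta_i|\le1 .
\end{equation}

The proof of Lemma~\ref{lem:unst} is the same in continuous and discrete time. Let $\Pi$ be the period map and $p$ the fixed point given by the unstable response. The rates are positive, so $p$ is in the open cube. By Lyapunov's theorem on instability by linearization, there are $\delta>0$, points $p_j\to p$ and integers $l_j\to\infty$ with $\|\Pi^{l_j}p_j-p\|\ge\delta$. Pass to a diagonal subsequence along which $\Pi^{l_j-r}p_j$ converges for each $r\ge0$. The limits form a backward orbit in the cube ending at a point other than $p$. This gives a second solution defined for all time. \hfill$\square$

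\subsection{Proof of Theorem~\ref{thm:const}}

We use a Krasovskii function with state-dependent weights, $E=\sum_i\dot P_i^2/K(v_i)$. By \eqref{eq:f},
\begin{equation}\label{eq:fv}
f_v(p,v)=K(v)P_*'(v)+K'(v)(P_*(v)-p).
\end{equation}
Taking $p=P_*(v)$ shows that $|P_*'|\le\Lambda$. For constant input, $\dot v=W\dot P$ and $\ddot P_i=-K\dot P_i+f_v\dot v_i$. Hence \eqref{eq:fv} gives
\[
\dot E=-2\|\dot P\|^2+\sum_i\Bigl(\frac{f_v(P_i,v_i)}{K(v_i)}+P_*'(v_i)\Bigr)\dot P_i\,(W\dot P)_i
\le-2(1-g)\|\dot P\|^2\le-2(1-g)\nu E .
\]
The map $P\mapsto P_*(WP+u)$ is a contraction of the cube with constant $g$. Its fixed point $P^\circ$ satisfies
\[
(1-g)\|P-P^\circ\|\le\|P_*(WP+u)-P\|\le(E/\nu)^{1/2}.
\]
Since $E\le nR\nu$ on the cube, all solutions approach $P^\circ$ uniformly. This proves convergence. \hfill$\square$

\subsection{A multiscale estimate}\label{sec:multi}

We treat \eqref{eq:diff} with $u=\hat u$ and \eqref{eq:ddiff} together. Put $A=\Lambda W$, so that $\|A\|=g$. In continuous time, take $1/(R\nu)$ as the unit of time, so that $K_i\le1$, and put $N=R$. In discrete time, put $N=1/\varepsilon$ and let an interval mean its set of integer points.

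Let $D(t,s)$ be the diagonal transition matrix of the equation with $A=0$. Its entries $D_i(t,s)$ lie in $[0,e^{-(t-s)/N}]$. Put $\phi(t,s)=\xi(t)-D(t,s)\xi(s)$. Variation of constants gives
\begin{equation}\label{eq:phi}
|\phi_i(t,s)|\le(1-D_i(t,s))\sup_{s\le r<t}|(A\xi(r))_i| .
\end{equation}
For a path $z$ and an interval $I$, define
\[
\|z\|_I=\Bigl(\sum_i\sup_{t\in I}z_i(t)^2\Bigr)^{1/2}.
\]
A dyadic interval of level $j\ge0$ is an interval $J=[J_-,J_+)$ of length $2^j$ whose endpoints are multiples of $2^j$.

\begin{lemma}\label{lem:RM}
If $I$ is dyadic of level $j$ and $x\in\mathbb R^n$, then $\|AD(\cdot,I_-)x\|_I\le(j+2)g\|x\|$.
\end{lemma}

\noindent\emph{Proof.} Let $z(t)=D(t,I_-)x$. By binary expansion, $z(t)$ is the sum of $x$, at most one increment $z(J_+)-z(J_-)$ from each level below $j$, and $z(t)-z(\lfloor t\rfloor)$. We show that each of these $j+2$ terms contributes at most $g\|x\|$ to $\|Az\|_I$.

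This is clear for $x$. Each $z_i$ is monotone with total variation at most $|x_i|$. The squared contribution of one level is therefore at most
\[
\sum_J\|A(z(J_+)-z(J_-))\|^2\le g^2\|x\|^2,
\]
where $J$ runs over the intervals of that level in $I$. The last term vanishes in discrete time. In continuous time, Cauchy--Schwarz bounds its squared contribution by
\[
\int_I\|A\dot z\|^2dt\le g^2\sum_i\int_IK_iz_i^2\,dt\le\tfrac12g^2\|x\|^2 .\tag*{$\square$}
\]

Fix $m\ge0$ and a nonzero solution on $[0,T]$, where $T=2^m$. Define
\[
X=\sup_{0\le t\le T}\|\xi(t)\|,\qquad
H_j=\max\{\|A\xi\|_J:\ J\subset[0,T)\text{ dyadic of level }j\}.
\]

\begin{lemma}\label{lem:rec}
For $0\le l\le m$,
\[
H_l\le(l+2)gX+g\sum_{j<l}(j+2)\min\{2^{l-j-1},n\}^{1/2}H_j+2g\min\{2^l,n\}^{1/2}H_0 .
\]
\end{lemma}

\noindent\emph{Proof.} Let $I$ have level $l$ and let $t\in I$. The interval $[I_-,\lfloor t\rfloor)$ is a disjoint union of dyadic intervals $J$, at most one of each level $j<l$. Each such $J$ is the left half of a dyadic interval whose right half $J'$ contains $t$. Telescoping gives
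\begin{equation}\label{eq:dec}
\xi(t)=D(t,I_-)\xi(I_-)+\sum_{j<l}z^j(t)+z^*(t),\qquad z^*(t)=\phi(t,\lfloor t\rfloor).
\end{equation}
Here $z^j(t)=D(t,J_+)\phi(J_+,J_-)$ if an interval $J$ of level $j$ occurs, and $z^j(t)=0$ otherwise.

By Lemma~\ref{lem:RM}, the first term contributes at most $(l+2)gX$. By \eqref{eq:phi}, $\|\phi(J_+,J_-)\|\le H_j$. Apply Lemma~\ref{lem:RM} on each of the $2^{l-j-1}$ right halves $J'$ and add the squares. This gives
\begin{equation}\label{eq:level}
\|Az^j\|_I\le2^{(l-j-1)/2}(j+2)gH_j .
\end{equation}
Also $|(Az^j(t))_i|\le g\|z^j(t)\|\le gH_j$ for all $i$ and $t$, so $\|Az^j\|_I\le\sqrt n\,gH_j$.

The term $z^*$ vanishes in discrete time. In continuous time, $\|z^*(t)\|\le H_0$, which gives $\|Az^*\|_I\le\sqrt n\,gH_0$. Within each unit interval, $z^*$ starts at zero and $\dot z^*_i=-K_i[z^*_i-\theta_i(A\xi)_i]$. Hence $\|\dot z^*\|\le2H_0$, and
\[
\|Az^*\|_I^2\le\int_I\|A\dot z^*\|^2dt\le4\cdot2^lg^2H_0^2 .\tag*{$\square$}
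\]

\begin{lemma}\label{lem:crit}
For $0\le t\le T$,
\begin{equation}\label{eq:energy}
\|\xi(t)\|^2\le\frac{\|\xi(0)\|^2}{2e^{t/N}-1}+H_m^2 .
\end{equation}
Suppose that $N/2<T\le N$, and that $H_m\le X/3$ for all admissible coefficients and all solutions. Then $\|\xi(t)\|\le2e^{-t/(2N)}\|\xi(0)\|$ for all $t\ge0$.
\end{lemma}

\noindent\emph{Proof.} For $d\in[0,1]$, Cauchy--Schwarz and the identity $d(2-d)+(1-d)^2=1$ give
\[
(dx+(1-d)h)^2\le\frac d{2-d}\,x^2+h^2 .
\]
Apply this to each coordinate, using \eqref{eq:phi} and $D_i(t,0)\le e^{-t/N}$. Summing proves \eqref{eq:energy}.

In particular $X^2\le\|\xi(0)\|^2+H_m^2$. If $H_m\le X/3$, it follows that $X^2\le\frac98\|\xi(0)\|^2$ and $H_m^2\le\frac18\|\xi(0)\|^2$. For $e^{-1}\le d\le e^{-1/2}$ we have $d/(2-d)+1/8\le d$. Thus $\|\xi(T)\|^2\le e^{-T/N}\|\xi(0)\|^2$. Iterate this, and use $\sqrt{9e/8}<2$ for the last, incomplete window. \hfill$\square$

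\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pmain}

Put $h_j=2^{-j/2}H_j/X$ and $S=2gh_0+2^{-1/2}g\sum_{j<m}(j+2)h_j$. Lemma~\ref{lem:rec} gives
\[
h_l\le(l+2)2^{-l/2}g+S,\qquad0\le l\le m .
\]
Substitute this into the definition of $S$. Since $4+2^{-1/2}\sum_{j\ge0}(j+2)^22^{-j/2}<71$, we obtain
\[
S\le71g^2+\tfrac12(m+2)^2gS .
\]
Consequently, whenever $(m+2)^2g\le1$,
\begin{equation}\label{eq:H}
H_l\le\bigl((l+2)g+142\,g^22^{l/2}\bigr)X,\qquad0\le l\le m .
\end{equation}

Choose $m$ with $N/2<2^m\le N$, so that $g\le2^{-m/4}/30$. For integers $m\ge0$ we have $(m+2)2^{-m/4}\le3$ and $(m+2)^22^{-m/4}\le26$. Thus \eqref{eq:H} applies and gives
\[
H_m/X\le\tfrac1{10}+\tfrac{142}{900}<\tfrac13 .
\]
Lemma~\ref{lem:crit} proves the exponential estimate.

For a fixed input, solutions started at $t_0\to-\infty$ therefore form a locally uniformly Cauchy family. Their limit is a solution on $\mathbb R$, and the same estimate shows that it is the only one. Finally, the estimate holds for all admissible coefficients in \eqref{eq:diff}. Variation of constants, in the original time unit, bounds the difference of the responses to $u$ and $\hat u$ at time zero by
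\[
2R\nu\Lambda\int_{-\infty}^0e^{\nu t/2}\|u(t)-\hat u(t)\|\,dt .
\]
This proves fading memory. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gauss}}

\emph{Prescribing the voltages.} For a voltage signal $v$, let $\mathcal Sv$ be the response of uncoupled switches \cite{NN25}:
\[
(\mathcal Sv)_i(t)=\int_{-\infty}^te^{-\int_s^tK(v_i(r))dr}k_{01}(v_i(s))\,ds .
\]
Then $\bar P=\mathcal Sv$ solves \eqref{eq:net} for the input $u=v-W\mathcal Sv$, and every solution on $\mathbb R$ arises in this way. The variational equation along it is
\begin{equation}\label{eq:var}
\dot\xi_i=-K(v_i)\xi_i+f_v(\bar P_i,v_i)(W\xi)_i .
\end{equation}
Fix $\tau>0$ and a finite set of voltages. A \emph{schedule} is a signal $v$ whose components take values in this set and are constant on each interval $[l\tau,(l+1)\tau)$.

\begin{lemma}\label{lem:close}
If \eqref{eq:var} has an exponentially growing solution for some schedule, then the network has an unstable response.
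\end{lemma}

\noindent\emph{Proof.} We use the following case of \cite[Theorem~1.3]{Kal11}. Consider a H\"older continuous $GL(n,\mathbb R)$ cocycle over a full shift on finitely many symbols. If the return matrix at every periodic point has spectral radius at most one, then its $l$-step products have norm $O(e^{\delta l})$ for every $\delta>0$.

The schedules form a full shift, and the transition matrix of \eqref{eq:var} on $[0,\tau]$ defines a cocycle. If two schedules agree on $[-l\tau,\tau)$, their responses differ by at most $e^{-\nu l\tau}$ in each coordinate on $[0,\tau]$. So the cocycle is H\"older continuous. Exponential growth therefore implies that some periodic schedule has a multiplier of modulus greater than one. For that schedule, $\bar P$ and $u$ are periodic. \hfill$\square$

\medskip
\emph{A property of Gaussian weights.} Fix $m$. Let $S$ be the set of the first $m$ switches and $F$ the set of the others. With probability tending to one, $\|W\|\le3\sigma$ and
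\begin{equation}\label{eq:spread}
\sum_{j\in F}|W_{ij}|\,|(W_{FS}x)_j|\ge\tfrac12\sigma^2\|x\|\qquad\text{for all }i\in S,\ x\in\mathbb R^S .
\end{equation}
Indeed, fix $i$ and a unit vector $x$. The summands are independent and identically distributed in $j$. By the law of large numbers, the sum divided by $\sigma^2$ tends to $\mathbb E|ZZ'|$, where $Z,Z'$ are jointly Gaussian and standard. This expectation is at least $2/\pi$. When $\|W\|\le3\sigma$, the normalized sum is $9$-Lipschitz in $x$. A finite net of the unit sphere of $\mathbb R^S$ now gives \eqref{eq:spread}. The probability of these events does not depend on $\sigma$.

\medskip
\emph{One round of the schedule.} Put $\theta^r=P_*'(v^r)$ for $r=0,1$, and $\Delta=|\theta^1-\theta^0|$. We may assume $\theta^1\ne0$. All constants below depend only on the data at $v^0$ and $v^1$. By \eqref{eq:fv}, a switch placed at $v^r$ from time zero obeys
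\begin{equation}\label{eq:active}
\dot\xi_j=-K(v^r)[\xi_j-\vartheta_j(t)(W\xi)_j],\qquad
|\vartheta_j|,|\theta^r|\le M,\quad|\vartheta_j(t)-\theta^r|\le Me^{-K(v^r)t},
\end{equation}
for a constant $M\ge1$, regardless of its history. Call a switch at $v^h$ \emph{held}. For now, delete the right side of \eqref{eq:var} for held switches, and keep the true coefficients for the others.

Write $x=\xi_S$ and $y=\xi_F$. Suppose that at the start of a round
\begin{equation}\label{eq:cone}
x\ne0,\qquad\|y\|\le5M\sigma\|x\| .
\end{equation}
Choose $i\in S$ with the smallest $|x_i|$. The round has two phases, each of length $\tau$. In the first, $S$ is held and each $j\in F$ is placed at $v^{r_j}$, for a binary vector $r$ to be chosen. In the second, $i$ is placed at $v^1$ and all other switches are held.

Let $z=W_{FS}x$ and $\eta=\min\{1,\Delta/24\}$. Solve \eqref{eq:active} during the first phase. If $W_{FF}$ is omitted, $y(\tau)$ differs from $(\theta^{r_j}z_j)_j$ by $o(1)\sigma\|x\|$ as $\tau\to\infty$, uniformly in $r$. By Gronwall's inequality, restoring $W_{FF}$ changes $y(\tau)$ by at most $C_\tau\sigma^2\|x\|$. Fix $\tau$ large and then require $\sigma$ to be small. We obtain
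\[
y_j(\tau)=\theta^{r_j}z_j+e_j,\qquad\|e\|\le\eta\sigma\|x\| .
\]
In particular $\|y(\tau)\|\le4M\sigma\|x\|$.

In the second phase only $x_i$ moves, and it obeys a scalar linear equation. Its final value has the form
\[
x_i^+=\beta_0+\beta\sum_{j\in F}W_{ij}y_j(\tau).
\]
The numbers $\beta_0$ and $\beta$ do not depend on $r$, because neither $x$ nor $\bar P_i$ is affected by $r$ in the first phase. For $\tau$ large and then $\sigma$ small, \eqref{eq:active} gives $|\beta|\ge|\theta^1|/2$.

Compare the choice ``$r_j=1$ exactly when $W_{ij}z_j\ge0$'' with its complement. By \eqref{eq:spread}, the two values of $\sum_jW_{ij}y_j(\tau)$ differ by at least
\[
(\Delta/2-6\eta)\sigma^2\|x\|\ge\tfrac14\Delta\sigma^2\|x\| .
\]
One of the two choices therefore gives $|x_i^+|\ge c_1\sigma^2\|x\|$, where $c_1=|\theta^1|\Delta/16$. Take $m$ so large that $1/m\le c_1^2\sigma^4/2$ throughout the stated range of $\sigma$. Since $x_i^2\le\|x\|^2/m$,
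\[
\|x^+\|^2\ge\bigl(1+\tfrac12c_1^2\sigma^4\bigr)\|x\|^2 .
\]

\emph{Restoring the held switches.} The deleted terms change the coefficient matrix by at most $\mu(1+\|W\|)$ in norm. Over time $2\tau$ they change the final state by at most $C'\mu\|x\|$. We have $\mu\le\sigma^4/C^4$. If $C$ is large enough, the true round therefore preserves \eqref{eq:cone} and multiplies $\|x\|$ by at least $1+c\sigma^4$.

Hold all switches at negative times, start with $y=0$ and $x\ne0$, and repeat the round. Lemma~\ref{lem:close} completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:scalar}}

\emph{Signals generated by feedforward networks.} Let $p\ge1$ be the index of a nonzero Fourier coefficient of $V$. Let $\mathcal C_0$ be the smallest real linear space of $T$-periodic functions that contains $1$ and $V(\cdot/T)$ and is closed under $\mathcal S$. Let $\mathcal C$ be its uniform closure. We claim that $\mathcal C$ contains every continuous function of period $T/p$.

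The map $\mathcal S$ is smooth in the uniform norm. So $\mathcal C$ is preserved by $\mathcal S$, and also by its first and second derivatives at any constant voltage. Since $P_*$ is bounded and not constant, there is a voltage at which $P_*'P_*''\ne0$. Evaluate all coefficients there, and extend the derivatives to complex signals by linearity.

The first derivative is convolution with $KP_*'e^{-Kt}$, $t\ge0$. Its powers have kernels proportional to $t^je^{-Kt}$. These span a dense subspace of $L^1(0,\infty)$, by uniqueness of the Laplace transform. Hence the complexification of $\mathcal C$ is closed under convolution with every integrable kernel on $(0,\infty)$. Let $\omega_0=2\pi p/T$. Convolving $V(\cdot/T)$ with $e^{\mathrm i\omega_0t}1_{[0,T]}(t)$ shows that this space contains $e^{\mathrm i\omega_0t}$.

Differentiating \eqref{eq:f} twice shows that the second derivative maps the pair $e^{\mathrm i\omega t},e^{\mathrm i\omega't}$ to
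\[
\Bigl[KP_*''+K'P_*'\Bigl(\frac{\mathrm i\omega}{K+\mathrm i\omega}+\frac{\mathrm i\omega'}{K+\mathrm i\omega'}\Bigr)\Bigr]
\frac{e^{\mathrm i(\omega+\omega')t}}{K+\mathrm i(\omega+\omega')} .
\]
For $\omega,\omega'>0$ the bracket is nonzero. It equals $KP_*''$ if $K'=0$, and it has nonzero imaginary part otherwise. By induction all positive multiples of $\omega_0$ are available. The claim follows from the density of trigonometric polynomials.

\medskip
\emph{Generating an unstable response.} Let $v^\circ$, of period $T_0$, be the voltage of the given unstable response. The period matrix of \eqref{eq:var} along $(v,\mathcal Sv)$ is continuous under uniformly bounded $L^1$ perturbations of $v$ and under dilation of time. Its spectral radius therefore stays above one under small changes of either kind.

First replace $v^\circ$ by a nearby continuous signal. For large $T$, the number $T/p$ is an integer multiple of a number close to $T_0$, so a small dilation makes this signal $T/p$-periodic. By the claim, we can then approximate it by some $v\in\mathcal C_0^n$ for which the transition matrix over time $T$ still has spectral radius above one.

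The corresponding input $u=v-W\mathcal Sv$ belongs to $\mathcal C_0^n$. Its components are therefore affine combinations of $V(t/T)$ and the periodic states of finitely many auxiliary switches. Each auxiliary switch receives an affine combination of $V(t/T)$ and the states of earlier auxiliary switches. Add these switches to the network. They do not read the original switches, so the unstable multiplier is retained.

\medskip
\emph{Reducing the added weights.} Number the auxiliary switches $1,\dots,L$ in feedforward order. Replace switch $l$ by $n_l=Q^{L+1-l}$ copies that receive the same voltage, and divide its outgoing weights by $n_l$. Regard each original switch as a group of size one. The periodic solution and the unstable multiplier are unchanged. An added weight $w$ from a group of size $n_l$ to a later group of size $n'$ becomes a block of norm $|w|(n'/n_l)^{1/2}\le|w|Q^{-1/2}$. For a large integer $Q$, these blocks have total norm at most $\delta$. \hfill$\square$

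\subsection{Proof of Corollary~\ref{cor:DMS}}

Each DMS rate has the form $k=(1-b)\Gamma_1+b\Gamma_0$, where $\Gamma_0,\Gamma_1$ are positive Gaussian functions of $v$ and $b$ is a bridge population \cite[\S2.1]{NN25}. Shift the energy variable in the integral defining $b$ to the centre of the Lorentzian. This expresses $b$ as an average, under a fixed probability measure, of Fermi functions whose arguments are affine in $v$ with bounded slopes. Hence $b$ is smooth, $0<b<1$, and $|b'|\le C\min\{b,1-b\}$.

Each of the two summands of $k$ therefore has logarithmic derivative $-av+O(1)$ for some $a>0$. It follows that $|k'|\le C(1+|v|)k$. It also follows that, for large $|v|$, the function $K$ decreases with $|v|$ and $-\log K$ has order $v^2$.

For large $B$ the limited switch thus has $\Lambda\le CB$ and $\log R$ of order $B^2$, while $R\nu=\max K$ does not depend on $B$. Theorem~\ref{thm:main} gives (a).

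The minimum $\nu$ of $K$ is attained at a voltage $v^h$ where the limiter is saturated. Both rate derivatives vanish there, so $\mu=\nu$. Since $P_*$ is bounded and not constant, $v^0$ and $v^1$ exist and can be fixed independently of $B$. Theorem~\ref{thm:gauss} gives (b) for $\sigma$ below a constant. For larger $\sigma$, hold all but $n'$ switches at $v^h$, where their perturbations remain zero. The remaining block is Gaussian of scale $\sigma(n'/n)^{1/2}$, and $n'$ can be chosen to put this in the permitted range.

Part (c) follows from (b), Theorem~\ref{thm:scalar} and Lemma~\ref{lem:unst}, after increasing $C$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:stair}}\label{sec:pstair}

Write $G=G(n,R)$ and $k_0=\max\{2,\lceil\log_2n\rceil\}$. By definition, $G\le1$ and
\[
\min\{R,n^{k-1}\}^{1/2}\le G^{-k}\qquad\text{for every }k\ge1 .
\]

\emph{Lower bound.} Choose $m$ with $R/2<2^m\le R$, and put $L=m+2$. Suppose that $g\le G/(8L^2)$, and let $a=2Lg$. Lemma~\ref{lem:rec} with $l=0$ gives $H_0\le4gX\le aX$. For all $l\le m$ it then gives
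\[
H_l\le aX+a\sum_{j<l}\min\{2^{l-j},n\}^{1/2}H_j .
\]
Iterating produces a sum over chains $0\le j_1<\dots<j_k=m$. There are at most $L^k$ chains of length $k$, and each contributes at most $a^k\min\{2^m,n^{k-1}\}^{1/2}X$. Hence
\[
H_m/X\le\sum_{k\ge1}(La/G)^k\le\sum_{k\ge1}4^{-k}=\tfrac13 .
\]
By Lemma~\ref{lem:crit}, $g_*\ge G/(8L^2)$. If $R\le n^{k_0-1}$, then $L\le\ell^2$, which gives the stated bound. If $R>n^{k_0-1}$, then $G\le\sqrt2\,n^{-1/2}$, and Remark~\ref{rem:old} gives $g_*\ge G/\sqrt2$.

\medskip
\emph{A test switch.} Take $\Lambda=1$. On $v\ge0$, let $K=R\nu$ and let $P_*$ take values in $[1/4,3/4]$, with $|P_*'|\le1$ and $P_*'(v^\pm)=\pm1$ at two positive voltages. On $v\le0$, let $P_*=1/2$, and let $K$ take values in $[\nu,R\nu]$, with $|K'|\le K$ and $K=\nu$ near some $v^h<0$. These functions can be chosen smooth on $\mathbb R$, and they define a switch of type $(\nu,R,1)$. In units where $R\nu=1$, equation \eqref{eq:var} becomes
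\[
\dot\xi_i=-\xi_i\pm(W\xi)_i\quad\text{at }v^\pm,\qquad\dot\xi_i=-\xi_i/R\quad\text{at }v^h .
\]
A single switch at $v^+$ with self-weight greater than one is unstable, so $g_*\le1$.

\medskip
\emph{Upper bound.} Let $k\ge2$, and let $b\ge2$ be a power of two with $kb\le n$ and $b^{k-1}\le R$. Form populations $0,\dots,k-1$ of $b$ switches each, and leave any other switches uncoupled. Connect population $0$ to population $1$ by $gI$. For $1\le l<k$, connect population $l$ to population $l+1$, taken modulo $k$, by $g/\sqrt b$ times a Hadamard matrix. Then $\|W\|=g$.

Put $\zeta=e^{t/R}\xi$, so that held coordinates of $\zeta$ are constant. A \emph{pulse} places some switches of one population at $v^\pm$ for unit time and holds all others. On each pulsed switch it acts by
\[
\zeta_j\mapsto\lambda\zeta_j\pm\beta(W\zeta)_j,\qquad
\lambda=e^{-(1-1/R)},\quad\beta=\int_0^1e^{-(1-1/R)s}ds>\tfrac12,
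\]
and the signs can be chosen separately.

Let $x$ be the part of $\zeta$ in population $0$. We claim the following for $1\le l<k$ and each switch $i$ of population $l+1$. From any state, $N_l$ pulses on populations $1,\dots,l$ can achieve
\begin{equation}\label{eq:drive}
|(W\zeta)_i|\ge(\beta g\sqrt b)^l\,g\|x\|_1/b,\qquad\text{where }N_1=1,\quad N_l=b(N_{l-1}+1).
\end{equation}
For $l=1$, pulse all of population $1$ at once. For $l>1$, take the switches $j$ of population $l$ in turn. For each one, apply the procedure for $l-1$ with target $j$, and then pulse $j$.

In both cases every switch $j$ of population $l$ is pulsed exactly once. The final value of $(W\zeta)_i$ is $\lambda$ times its initial value plus the $b$ terms $\pm\beta W_{ij}(W\zeta)_j$, each evaluated at the time of its pulse. Give every term the sign of the initial value, or a common sign if that value is zero. Since $|W_{ij}|=g/\sqrt b$, induction proves \eqref{eq:drive}. Induction also gives $N_l+2\le3b^{l-1}$.

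A round now consists of choosing $i$ in population $0$ with the smallest $|x_i|$, applying \eqref{eq:drive} with $l=k-1$, and pulsing $i$ with the favourable sign. It multiplies $\|x\|_1$ by at least
\[
1+\frac{(\beta g)^kb^{(k-1)/2}-1}{b}.
\]
For $g=6b^{-(k-1)/(2k)}$ this is at least $1+8/b$. The round takes time at most $3b^{k-2}$, during which $e^{t/R}$ grows by a factor of at most $e^{3/b}\le1+7/b$. So $\xi$ grows exponentially when rounds are repeated. Lemmas~\ref{lem:close} and~\ref{lem:unst} give $g_*\le6b^{-(k-1)/(2k)}$.

Let $b_*=\min\{n/k,R^{1/(k-1)}\}$. If $b_*\ge2$, take $b$ to be the largest power of two not exceeding $b_*$. Otherwise use $g_*\le1$. In both cases
\[
g_*\le6\sqrt2\,b_*^{-(k-1)/(2k)}\le6\sqrt{2k}\,\max\{R^{-1/(2k)},n^{-(k-1)/(2k)}\}.
\]
If $R\le n$, the infimum defining $G$ is attained at $k=2$. If $R>n$, restricting it to $2\le k\le k_0$ increases it by a factor of at most $\sqrt2$, and $k_0\le\ell$. This proves the upper bound.

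For $n\ge2R$, the choice $k=2$ gives $b_*=R$ and $g_*\le9R^{-1/4}$. The matching lower bound is Theorem~\ref{thm:main}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:disc}}

The argument of Section~\ref{sec:pmain}, with $N=1/\varepsilon$, gives $\widetilde g_*\ge\varepsilon^{1/4}/30$.

\medskip
\emph{Upper bound.} Use the test switch of Section~\ref{sec:pstair} and put $q=e^{-\varepsilon}$. As $R\to\infty$, one step of the variational equation tends to $\xi_i\mapsto\pm(W\xi)_i$ at $v^\pm$, which we call a write. At $v^h$ the step is $\xi_i\mapsto q\xi_i$. It suffices to find a periodic schedule for which this limiting equation has a multiplier greater than one. The instability then persists for large finite $R$, and the input $u=v-W\bar P$ realizes the schedule.

Take storage switches $i\in\mathbb Z/m\mathbb Z$, and relay switches $(j,\omega)$ with $j\in\mathbb Z/m\mathbb Z$ and $\omega\in\{\pm1\}^{\mathbb Z/m\mathbb Z}$. For $0\le s<m$ put $c_s=q^s(\sum_{r<m}q^{2r})^{-1/2}$. The nonzero weights are
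\[
W_{(j,\omega),j}=g2^{-m/2},\qquad W_{i,(j,\omega)}=g2^{-m/2}\omega_i\,c_{(i-j-2)\bmod m}.
\]
The first block has orthogonal columns of norm $g$, and the second has orthogonal rows of norm $g$. Hence $\|W\|=g$.

For every $t$, let each relay write with sign $\omega_{t\bmod m}$ in the step ending at time $t-1$. In the step ending at time $t$, let storage switch $t\bmod m$ write with sign $+$, and hold the other storage switches. The values $y(t)$ written to storage satisfy
\[
y(t)=g^2\sum_{s=0}^{m-1}c_sq^s\,y(t-2-s).
\]
The coefficients are positive and their sum is $g^2(\sum_{s<m}q^{2s})^{1/2}$. If $g^4>1-q^2$, this sum exceeds one for large $m$. There is then a solution $y(t)=\rho^t$ with $\rho>1$, which gives the multiplier $\rho^m$. Thus $\widetilde g_*\le(1-q^2)^{1/4}$.

\medskip
\emph{Asymptotic lower bound.} Fix $0<\kappa<1$ and $\delta>0$ with $\kappa(1+8\delta)<1$. Let $g^4\le2\kappa\varepsilon$, and choose $T=2^m$ so that $x=\varepsilon T$ lies in $[\delta,2\delta)$. As $\varepsilon\to0$ we have $g=O(T^{-1/4})$, so \eqref{eq:H} applies. We show that
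\begin{equation}\label{eq:sharp}
H_m\le\bigl(g^2\sqrt T+o(1)\bigr)X,
\end{equation}
uniformly over all networks and all solutions of \eqref{eq:ddiff}.

Fix $b=2^{m_0}$. In \eqref{eq:dec}, with $I=[0,T)$, combine the levels below $m_0$ into the single term $z(t)=\phi(t,b\lfloor t/b\rfloor)$. The first term of \eqref{eq:dec} contributes $(m+2)gX=o(1)X$. By \eqref{eq:level} and \eqref{eq:H}, the levels $j\ge m_0$ contribute at most
\begin{equation}\label{eq:tail}
g^2\sqrt T\,X\Bigl(\sum_{j\ge m_0}(j+2)^22^{-j/2}+142(m+2)^2g\Bigr).
\end{equation}

To estimate $z$, let $\Delta(t)=\xi(t+1)-\xi(t)$ and $y_i(t)=\theta_i(t)(A\xi(t))_i$. The value $\xi_i(t+1)$ lies between $\xi_i(t)$ and $y_i(t)$, so $\Delta_i(t)\xi_i(t+1)\le\Delta_i(t)y_i(t)$. Therefore
\[
\xi_i(t+1)^2-\xi_i(t)^2\le2\Delta_iy_i-\Delta_i^2\le2y_i^2-\tfrac12\Delta_i^2 .
\]
Summing over $i$ and $t$ gives
\[
Y:=\sum_{t<T}\|\Delta(t)\|^2\le(2+4g^2T)X^2=o(T)X^2 .
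\]
For a dyadic interval $J$ of length $b$, we have $\|A\xi\|_J\le gX+g\sum_{t\in J}\|\Delta(t)\|$. By \eqref{eq:phi}, $\|z(t)\|\le\|A\xi\|_J$ for $t\in J$. The Minkowski and Cauchy--Schwarz inequalities now give
\[
\|Az\|_I\le g\Bigl(\sum_{t<T}\|z(t)\|^2\Bigr)^{1/2}
\le g\Bigl(b\sum_J\|A\xi\|_J^2\Bigr)^{1/2}
\le g^2\sqrt T\,X+g^2b\sqrt Y .
\]
The quantity $g^2\sqrt T$ is bounded. Combine this estimate with \eqref{eq:tail}, let $\varepsilon\to0$, and then let $m_0\to\infty$. This proves \eqref{eq:sharp}.

Thus $H_m^2\le\beta X^2$ with $\beta=2\kappa x+o(1)$. Apply \eqref{eq:energy} first to bound $X$ and then at $t=T$:
\[
\|\xi(T)\|^2\le\Bigl(\frac1{1+2x}+\frac\beta{1-\beta}\Bigr)\|\xi(0)\|^2 .
\]
The factor is less than one when $\beta<2x/(1+4x)$. By the choice of $\delta$, this holds for all sufficiently small $\varepsilon$. Differences of solutions then decay exponentially, uniformly in the input, and the network is convergent.

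Hence $\widetilde g_*\ge(2\kappa\varepsilon)^{1/4}$ for small $\varepsilon$. Letting $\kappa\uparrow1$ and using the upper bound completes the proof. \hfill$\square$

\end{document}
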